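# Burer–Monteiro Matrix Completion on Block Patterns: A Classification for Rectangular Matrices of Any Rank and Symmetric Matrices of Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix completion is usually solved by semidefinite programming (SDP) or by the Burer–Monteiro (B-M) factorization. Few deterministic sampling patterns are known on which the B-M method has no spurious solutions. We classify such patterns for the unregularized squared loss, when entries are observed in blocks, every block of the ground truth has rank $r$, and the search rank is $r$. The answer is given by two moves on the graph of observed blocks: deleting a leaf, and deleting one of two vertices with the same neighborhood. For rectangular matrices of any rank, spurious solutions are absent for all such ground truths exactly when these moves reduce the graph to one vertex. For positive semidefinite matrices of rank two, they are absent for almost all ground truths exactly when the graph reduces to a vertex or a triangle. Every other connected graph has spurious local minima for an open set of ground truths, at every rank $r\ge2$. Two cases are not settled: graphs that reduce to a triangle when $r\ge3$, and general non-bipartite graphs when $r=1$. We also identify the graphs on which SDP always succeeds.

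## 1 Introduction

Recovering a low-rank matrix from some of its entries is a basic task in collaborative filtering, factor analysis and power system state estimation. The observed positions are often dictated by a network or an experimental design. One then knows the pattern but not the matrix, and would like to tell from the pattern alone which method is safe to use.

The SDP approach replaces the rank by the trace and solves a convex problem (Candès and Recht 2009). The B-M approach writes the unknown as $XX^T$ and runs a local search on $X$ (Burer and Monteiro 2003). It is much cheaper, but it can stop at a wrong answer. This paper studies which patterns allow that to happen.

### 1.1 Problem Formulation

Let $M^*=ZZ^T$, where $Z$ has $r$ columns and is divided into row blocks $Z_i\in\mathbb R^{n_i\times r}$, $i\in[m]$. The sizes $n_i\ge r$ are arbitrary and fixed. We call $Z$ *admissible* if every $Z_i$ has rank $r$.

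The pattern is a *block sparsity graph* $\mathcal G$ on $[m]$, with loops allowed. The block $Z_iZ_j^T$ is observed when $j$ lies in the neighborhood $N(i)$, and $i\in N(i)$ exactly when $i$ has a loop. We assume that $\mathcal G$ is connected, since components decouple. The two formulations are

$$\text{(SDP)}\qquad \min_{M\succeq0}\ \operatorname{tr}M\quad\text{s.t.}\quad M_{ij}=Z_iZ_j^T\ \text{ for all } j\in N(i),\tag{1}$$

$$\text{(B-M)}\qquad \min_{X_i\in\mathbb R^{n_i\times r}}\ f(X)=\sum_i\sum_{j\in N(i)}\|X_iX_j^T-Z_iZ_j^T\|_F^2.\tag{2}$$

A *spurious solution* is a second-order critical point of $f$ with $f>0$. A *spurious local minimum* is a local minimum with $f>0$.

When $\mathcal G$ is bipartite, (2) is the usual two-factor formulation for a rectangular matrix. When $r=n_i=1$, the model covers every connected entrywise pattern, and admissibility means that $M^*$ has no zero entry.

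### 1.2 Background and Related Work

Ge, Lee and Ma (2016) excluded spurious local minima under random sampling, for incoherent matrices and a regularized loss. Guarantees based on the restricted isometry property (Zhang 2021) do not apply once an entry is missing. Fattahi and Sojoudi (2020) treated general graphs at rank one, with the $\ell_1$ loss and a nonnegativity constraint. For data that need not have low rank, weighted low-rank approximation can have non-global local minima (Srebro and Jaakkola 2003) and is NP-hard (Gillis and Glineur 2011).

Two papers are closest to ours. Yalçın, Zhang, Lavaei and Sojoudi (2022) used block sparsity graphs to construct instances with exponentially many spurious local minima, by perturbing a degenerate ground truth. Yalçın, Ma, Lavaei and Sojoudi (2022) proved that, at rank one, there are no spurious solutions on an odd cycle or on a chain with a loop at one end, although SDP can fail on both. They asked how the B-M method behaves on larger graphs assembled from such pieces.

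We use the theory of distance-hereditary graphs due to Bandelt and Mulder (1986). The bipartite graphs in this class also describe the quasi-independence models with a rational maximum likelihood estimator (Coons and Sullivant 2021). Distance-hereditary graphs appear as well in landscape results for synchronization (Wu 2026). Those works concern different objectives.

### 1.3 Our Contributions

1. We classify the rectangular block patterns without spurious solutions at every rank.
2. We classify all block patterns at rank two, for almost every ground truth. At higher ranks, we classify all patterns except those that reduce to a triangle.
3. We show that the chain theorem above holds at every rank, while the odd cycle theorem fails for every $r\ge2$ and every length at least five.
4. We give the corresponding criterion for SDP.

## 2 Notations

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_k(\cdot)$ is the $k$-th largest singular value. A loop counts as an odd cycle, so a bipartite graph has no loops.

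The following names refer to induced subgraphs, with loops ignored.

- A *hole* is a cycle with at least five vertices.
- A *domino* consists of two 4-cycles sharing an edge. Its four vertices of degree two are its *corners*.
- A *house* is a 4-cycle with a fifth vertex joined to two adjacent vertices.
- A *gem* is a path on four vertices with a fifth vertex joined to all four.
- A *diamond* is $K_4$ minus an edge. Its two nonadjacent vertices are its *tips*.

A connected simple graph is distance-hereditary if and only if it has no hole, domino, house or gem (Bandelt and Mulder 1986).

## 3 Advantages of the SDP Approach

### 3.1 Patterns on Which B-M Fails

**Definition 1 (Reduction).** A *leaf* is a vertex without a loop that has exactly one neighbor. Distinct vertices $i,i'$ are *twins* if $N(i)=N(i')$. We say that $\mathcal G$ *reduces* to $\mathcal H$ if $\mathcal H$ is obtained by repeatedly deleting a leaf or one of two twins. Reducing *to a triangle* means reducing to three mutually adjacent vertices with at most one loop.

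A triangle with two or three loops reduces further to a vertex. The next example illustrates the mechanism behind the negative result.

**Example 1.** Let $r=n_i=1$, and let $\mathcal G$ be the six-cycle $u,a,b,v,p,q$. Take $Z_u=Z_v=1$, $Z_a=Z_b=\sqrt T$ and $Z_p=Z_q=T$, and put $y_i=X_i/Z_i$. For large $T$, the four edges other than $ua$ and $bv$ dominate the loss. Up to rescaling the two factors, fitting them forces $y_u=y_v=y_p=y_q=1$ and $y_ay_b=1$. The remaining loss is proportional to $(y_a-1)^2+(y_b-1)^2$. It has a local minimum on the negative branch of the hyperbola $y_ay_b=1$.

At rank two, the two rows of a block can be scaled separately, which produces such a hyperbola in many more graphs.

**Theorem 1.** *Suppose that $\mathcal G$ reduces neither to a vertex nor to a triangle. Let $r\ge2$, or let $r\ge1$ if $\mathcal G$ is bipartite. Then (2) has a spurious local minimum for a nonempty open set of admissible $Z$.*

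For instance, if $m\ge4$ and $r\ge2$, then omitting only the diagonal blocks already permits spurious local minima.

The blocks of the ground truths in the proof have very different norms. At rank one, this imbalance can instead be placed in the block sizes. The proof only requires the numbers $\|Z_i\|^2$ to lie in an open cone, and that cone contains an integer point. So every bipartite graph covered by Theorem 1 has block sizes for which the all-ones matrix has a spurious local minimum.

### 3.2 Patterns on Which SDP Succeeds

**Proposition 1.** *For any $r\ge1$, problem (1) has $M^*$ as its unique solution for every admissible $Z$ if and only if every vertex has a loop or is adjacent to a vertex with a loop.*

Sufficiency is essentially Theorem 2 of Yalçın, Ma, Lavaei and Sojoudi (2022). On a three-vertex path with loops at both ends, SDP therefore always succeeds, while Theorem 1 applies to the B-M method.

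## 4 Advantages of the B-M Method

**Example 2.** A tree with at most one loop reduces to a vertex. So does every connected staircase pattern, in which the observed columns of the row blocks are nested. More generally, one can start from a vertex and attach leaves or duplicate vertices in any order. The resulting graphs range from chains to complete bipartite graphs.

**Theorem 2.** *If $\mathcal G$ reduces to a vertex, then (2) has no spurious solution, for every $r\ge1$ and every admissible $Z$.*

In particular, on a chain of at least three vertices with a loop at one end, B-M has no spurious solution at any rank, while SDP fails for some admissible $Z$.

**Theorem 3.** *If $\mathcal G$ reduces to a triangle and $r=2$, then (2) has no spurious solution for Lebesgue-almost every $Z$.*

The exceptional set in Theorem 3 can be nonempty, as shown at the end of its proof. Combining the three theorems gives the main result.

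**Theorem 4.** *Let $\mathcal G$ be connected.*

1. *If $\mathcal G$ is bipartite and $r\ge1$, then (2) has no spurious solution for every admissible $Z$ if and only if $\mathcal G$ reduces to a vertex. This is equivalent to $\mathcal G$ having no hole and no domino.*
2. *If $r=2$, then (2) has no spurious solution for almost every $Z$ if and only if $\mathcal G$ reduces to a vertex or a triangle.*
3. *If $r\ge3$ and $\mathcal G$ does not reduce to a triangle, then (2) has no spurious solution for every admissible $Z$ if and only if $\mathcal G$ reduces to a vertex.*

*Each statement also holds with "spurious local minimum" in place of "spurious solution."*

## 5 Conclusions

The two methods depend on different features of the pattern. SDP needs an observed diagonal block at or next to every vertex. In the cases classified here, B-M needs the graph to be built from a vertex or a triangle by adding leaves and twins. Neither condition implies the other.

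These results concern critical points, and they do not rule out iterates that diverge. We did not decide whether Theorem 3 extends to $r\ge3$, which is the only missing case at those ranks. We also did not classify non-bipartite graphs at rank one, where the odd cycles show that the answer is different.

## A Appendices

### A.1 Preliminaries

Put $R_{ij}=X_iX_j^T-Z_iZ_j^T$ and $B_i=\sum_{j\in N(i)}X_j^TX_j$. A second-order critical point satisfies

$$\sum_{j\in N(i)}R_{ij}X_j=0\quad\text{for all } i,\tag{3}$$

$$\mathcal Q(U):=\sum_i\sum_{j\in N(i)}\Big(\|X_iU_j^T+U_iX_j^T\|_F^2+2\langle R_{ij},U_iU_j^T\rangle\Big)\ge0\quad\text{for all } U.\tag{4}$$

**Lemma 1.** *Let $Z$ be admissible, let $X$ be a second-order critical point, and suppose $N(i)\ne\emptyset$. Then $B_i$ is invertible, and*

$$X_i=Z_iY_i,\qquad Y_i=\Big(\sum_{j\in N(i)}Z_j^TX_j\Big)B_i^{-1}.$$

*Proof.* Suppose that $B_ik=0$ for a unit vector $k$. Then $X_jk=0$ for all $j\in N(i)$.

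If $i$ has a loop, take $U_i=\alpha k^T$ and all other blocks zero. Then (4) gives $R_{ii}\succeq0$. Hence $X_i$ has rank $r$, which contradicts $X_ik=0$.

Otherwise, fix $j\in N(i)$ and take $U_i=t\alpha k^T$, $U_j=\beta k^T$ and all other blocks zero. Then $\mathcal Q(U)$ is affine in $t$ with slope $4\alpha^TR_{ij}\beta$. Thus $R_{ij}=0$, so $X_j$ has rank $r$, again a contradiction.

The formula now follows from (3). ∎

For positive definite *weights* $W=(W_i)$ and matrices $Y_i\in\mathbb R^{r\times r}$, define

$$f_W(Y)=\sum_i\sum_{j\in N(i)}\|W_i^{1/2}(Y_iY_j^T-I)W_j^{1/2}\|_F^2.\tag{5}$$

Up to a linear change of variables, this is (2) with the square blocks $W_i^{1/2}$.

Take $W_i=Z_i^TZ_i$. Then $f_W$ is the restriction of $f$ to the subspace $X_i=Z_iY_i$. By Lemma 1, a spurious solution of $f$ gives one of $f_W$. Conversely, projecting each $X_i$ onto the range of $Z_i$ does not increase $f$. Hence a local minimum of $f_W$ gives a local minimum of $f$ with the same value. It therefore suffices to study (5).

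For a single looped vertex, Lemma 1 gives $Y=WY(Y^TWY)^{-1}=Y^{-T}$. Thus a single vertex has no spurious solution.

### A.2 Proof of Theorem 1

We show that suitable local minima pass to larger graphs and higher ranks. We then construct them on a short list of graphs, and prove that the list is unavoidable.

#### Persistence of local minima

A *well* of a continuous function $\phi$ on a set $F\subseteq\mathbb R^N$ is a nonempty compact set $K$ that equals the set of minimizers of $\phi$ on $F\cap D$, for some compact neighborhood $D$ of $K$. If $F$ is not mentioned, it is the whole space.

**Lemma 2.** *Let $\phi$ and $\psi\ge0$ be continuous on $D$, and let $K$ be a well of $\phi$ on $\{\psi=0\}$ with neighborhood $D$. Let $\psi_T,\phi_T$ be continuous, with $\psi_T\ge T\psi$ on $D$, $\psi_T=0$ on $K$, and $\phi_T\to\phi$ uniformly on $D$. Then every neighborhood of $K$ contains a well of $\psi_T+\phi_T$ for all large $T$.*

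*Proof.* Let $K_T$ be the set of minimizers on $D$. Comparison with a point of $K$ shows that every limit point of the sets $K_T$ satisfies $\psi=0$ and $\phi\le\phi|_K$. It therefore lies in $K$. ∎

A *trap* on a graph consists of weights $W$ and a well $K$ of $f_W$ such that every $Y\in K$ satisfies:

- **(T1)** The matrix $\sum_{i\in I}W_iY_i$ is invertible for every nonempty vertex set $I$.
- **(T2)** $Y$ is not of the form $(O,\dots,O)$ with $O$ orthogonal.

**Lemma 3.** *Let $\mathcal G$ be connected and non-bipartite. Suppose that an induced subgraph has a trap of rank $r_0$. For every $r\ge r_0$, there is a nonempty open set of weights on $\mathcal G$ for which $f_W$ has a spurious local minimum with invertible blocks.*

*Proof.* *Adding a vertex.* Let $v$ be a new vertex, and let $I\ne\emptyset$ be its set of neighbors in the current subgraph. Set $W_v=T^{-1}I_r$. Let $c$ be the value of the old loss $f_W$ on $K$. Subtracting $c$ from the new loss and multiplying by $T$ gives

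$$T(f_W-c)+2\sum_{j\in I}\|(Y_vY_j^T-I_r)W_j^{1/2}\|_F^2+O(T^{-1}).$$

For $Y\in K$, the middle term is a strictly convex quadratic in $Y_v$. Its minimizer is

$$Y_v=\Big(\sum_{j\in I}W_jY_j\Big)\Big(\sum_{j\in I}Y_j^TW_jY_j\Big)^{-1},$$

which is invertible by (T1). The minimizers of the middle term on $K\times\mathbb R^{r_0\times r_0}$ form a compact set, and Lemma 2 gives a nearby well. For large $T$ it satisfies (T2). It also satisfies (T1), because $W_vY_v$ is invertible and tends to zero. Repeating this step gives a trap on $\mathcal G$.

*Raising the rank.* Let $K$ be a well of rank $r$ on $\mathcal G$ with invertible blocks that satisfies (T2). Its orbit under right multiplication by orthogonal matrices is also a well, so assume that $K$ is invariant. Use the weights $\operatorname{diag}(W_i,T)$ at rank $r+1$. Let $\psi$ collect the residuals in the last row and column of each $Y_i'Y_j'^T-I$, with their weights at $T=1$.

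Write $x_j^T$ for the last row of $Y_j'$. The equation $\psi=0$ says that $Y_i'x_j=e_{r+1}$ for all $j\in N(i)$. If the blocks are invertible, then vertices with a common neighbor have the same $x_j$. Any two vertices are joined by an even walk, so all $x_j$ equal one unit vector.

Consequently $Y_i'=\operatorname{diag}(Y_i,1)O$ for a common orthogonal $O$, and the remaining loss is $f_W(Y)$. Lemma 2 gives a well at rank $r+1$ with invertible blocks that satisfies (T2).

*Conclusion.* On a connected non-bipartite graph, $f_W$ vanishes only at the points $(O,\dots,O)$. So the well consists of spurious local minima. A nearby well exists for all nearby weights, by Lemma 2 with $\psi=0$. ∎

#### Construction of traps

A *hinge* is a graph whose vertices are $a,b,v$ and a disjoint nonempty set $S$, such that:

- **(H1)** $N(b)=\{a,v\}$ and $N(a)\ne\{b\}$.
- **(H2)** $N(v)\not\subseteq N(a)$.
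- **(H3)** $S$ is connected, and $S\cup\{v\}$ is connected and non-bipartite after any loop at $v$ is removed.

**Lemma 4.** *The following graphs have traps of rank one:*

*(a) two nonadjacent looped vertices;*

*(b) an even hole or a domino, with one suitably placed loop.*

*The following graphs have traps of rank two:*

*(c) a hinge;*

*(d) an odd hole without loops;*

*(e) $K_4$ with at most one loop.*

*Proof.* For (a), take $W=(1,2)$ and $K=\{(1,-1)\}$. This is the sign obstruction of Yalçın, Zhang, Lavaei and Sojoudi (2022).

In the other cases, we choose a basis $z_{i1},\dots,z_{ir}$ for each vertex, integer *heights* $h(ik)$, and a threshold $\lambda$. Put

$$W_i=\sum_kT^{h(ik)}z_{ik}z_{ik}^T,\qquad x_{ik}=Y_i^Tz_{ik}.$$

We call $ik$ a *row*. Then $W_iY_i=\sum_kT^{h(ik)}z_{ik}x_{ik}^T$, and

$$f_W=\sum_i\sum_{j\in N(i)}\sum_{k,l}T^{h(ik)+h(jl)}\,(x_{ik}\cdot x_{jl}-z_{ik}\cdot z_{jl})^2.$$

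Call an observed entry $(ik,jl)$ *heavy* if $h(ik)+h(jl)>\lambda$, and *marginal* if equality holds. Let $\psi$ and $\phi$ be the sums of the squared heavy and marginal residuals. By Lemma 2, applied to $T^{-\lambda}f_W$, it suffices to find a well of $\phi$ on $\{\psi=0\}$ with $\phi>0$, and to check (T1) nearby for large $T$.

**Case (b).** Choose a path $u,a,b,v$ in which $a$ and $b$ have degree two. The remaining vertices form a connected set $S$ adjacent to both $u$ and $v$. Put the loop in $S$. Take all $z_{i1}=1$ and $\lambda=1$. Give height $2$ to $S$, height $1$ to $a,b$, and height $0$ to $u,v$.

Up to a common sign, the heavy equations say that $Y_i=1$ on $S\cup\{u,v\}$ and $Y_aY_b=1$. On this set,

$$\phi=2(Y_a-1)^2+2(Y_b-1)^2,$$

which has a strict local minimum at $Y_a=Y_b=-1$. Vertices of equal height have the same sign, so (T1) holds for large $T$.

**Cases (c) and (d).** For an odd hole, let $a,b,v$ be consecutive vertices. Set

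$$p_1=(1,-1)^T,\quad p_2=(0,1)^T,\quad c_1=(1,0)^T,\quad c_2=(1,1)^T.$$

Then $p_k\cdot c_l=\delta_{kl}$ and $c_1\cdot c_2=1$. Take $z_{ik}=p_k$ and $\lambda=1$. Set

$$h(b1)=2,\qquad h(i1)=1\ \text{ for } i\in N(a)\setminus\{b\},\qquad h(a2)=0,\qquad h(v2)=-1,$$

and give every other row height $3$.

The marginal entries are $(b1,v2)$ and the entries $(i1,a2)$ with $i\in N(a)\setminus\{b\}$. The entries below the threshold are $(i1,v2)$ for the same $i$, and those with both rows in $\{a2,v2\}$. All other observed entries are heavy.

Consider the curve

$$x_{a2}=p_2+sc_1,\qquad x_{b1}=p_1+tc_2,\qquad (1+s)(1+t)=1,\tag{6}$$

with $x_{ik}=p_k$ for all other rows, which we call *fixed*. We claim that, near each point of this curve, it is the solution set of the heavy equations up to a common orthogonal transformation.

For a hinge, linearize the heavy equations among the fixed rows. They become

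$$\dot x_{ik}\cdot p_l+\dot x_{jl}\cdot p_k=0,$$

and they split into three systems.

- The unknowns $\dot x_{i1}\cdot p_1$ satisfy these equations on the hinge with $b$ deleted. Every component of that graph is non-bipartite, so they vanish.
- The unknowns $\dot x_{i2}\cdot p_2$ satisfy them on the hinge with $a$ and any loop at $v$ deleted. They vanish for the same reason.
- The remaining unknowns satisfy them on the bipartite graph whose vertices are the fixed rows and whose edges are the heavy entries $(i1,j2)$.

The last graph is connected. Indeed, by (H3), each vertex of $S$ has walks of both parities to $v$ with interior in $S$, so both of its rows are connected to $v1$. Also, $a1,b2,v1$ is a path. Finally, (H2) joins $v2$ to a row $j1$ with $j\notin N(a)$.

The linearized system thus has a one-dimensional kernel, which is accounted for by rotations. By the implicit function theorem, the fixed rows are locally determined up to rotation.

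Once they equal $p_k$, the remaining heavy equations are

$$(x_{a2}-p_2)\cdot p_2=0,\qquad (x_{b1}-p_1)\cdot p_1=0,\qquad x_{a2}\cdot x_{b1}=p_1\cdot p_2.$$

These are equivalent to (6).

For an odd hole, let $u$ be the other neighbor of $a$. The path from $u$ to $v$ that avoids $a$ and $b$ has even length, and all its entries are heavy. Hence $Y_u=Y_v$. The other heavy equations give

$$Y_a^TY_b=I,\qquad Y_uY_a^T=I+sc_1c_2^T,\qquad Y_bY_v^T=I+tc_1c_2^T.$$

Multiplying the last two yields $Y_uY_u^T=I+(s+t+st)c_1c_2^T$. Symmetry forces $s+t+st=0$, so $Y_u$ is orthogonal. This proves the claim in both cases.

On the branch $1+s=-\tau<0$, we have

$$\phi=2d(1+\tau)^2+2(1+1/\tau)^2,\qquad d=|N(a)\setminus\{b\}|\ge1.$$

This function is strictly convex and has a positive minimum. The orbit of its minimizer is the required well.

For (T1), the weighted averages of $x_{i1}$ and of $x_{i2}$ over $i\in I$ must be linearly independent. As $T\to\infty$, the highest rows dominate these averages. The rows $b1$ and $a2$ cannot both dominate, because $h(b2)>h(a2)$. The limiting pair is therefore $(p_1,p_2)$, $(p_1+tc_2,p_2)$ or $(p_1,p_2+sc_1)$. Each pair is independent, since $s,t\ne-1$.

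**Case (e).** Number the vertices so that only vertex $4$ may have a loop. Take $\lambda=9$ and these heights:

| row | 11 | 21 | 31 | 32 | 41 | 12 | 22 | 42 |
|---|---|---|---|---|---|---|---|---|
| height | 11 | 10 | 9 | 6 | 3 | 2 | 1 | 0 |

The heavy entries are those involving row $11$ or $21$, together with $(31,41)$, $(31,12)$ and $(31,22)$. The marginal entries are $(31,42)$ and $(32,41)$.

Choose $z_{31},z_{41}$ with squared norms $3$ and $3/4$ and inner product $1$. Let $z_{11}$ and $z_{21}$ have inner products $(2,1)$ and $(1,2)$ with this pair. Then $z_{11}\cdot z_{21}=2$. Put $z_{32}=z_{31}+z_{41}$ and $z_{42}=z_{31}-z_{41}$.

Write $\gamma_1=\|x_{31}\|^2$ and $\gamma_2=\|x_{41}\|^2$. The heavy equations give $x_{31}\cdot x_{41}=1$ and determine $x_{11},x_{21}$. They also force $x_{32}=x_{31}+x_{41}$ and $x_{42}=x_{31}-x_{41}$. The entry $(11,21)$ imposes

$$\frac{2\gamma_1+2\gamma_2-5}{\gamma_1\gamma_2-1}=2,\qquad\text{that is,}\qquad(\gamma_1-1)(\gamma_2-1)=-\tfrac12.$$

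We use the point $(\gamma_1,\gamma_2)=(3/4,3)$. In the basis $x_{31},x_{41}$, the rows $x_{11},x_{21}$ then have directions $(4,-1)$ and $(2,1)$. At the ground truth their directions are $(1,2)$ and $(-1,4)$. So the six rows defined so far are pairwise independent in both configurations.

Each of $x_{12},x_{22}$ is determined by its two heavy entries, as an invertible linear function of $z_{12}$ or $z_{22}$. A generic choice of these two vectors makes all eight rows pairwise independent in both configurations.

Multiply the weight of row $42$ by a constant $\mu>0$, and put $\tau=\gamma_2-1$. Then

$$\tfrac12\phi=\mu(\gamma_1-3)^2+(\gamma_2-\tfrac34)^2=\mu\Big(2+\frac1{2\tau}\Big)^2+\Big(\tau+\frac14\Big)^2.$$

For $\mu=8$, this strictly convex function has its minimum at $\tau=2$, which is our point.

Finally, expand the determinant in (T1) by the Cauchy–Binet formula. The heights are distinct, so the two highest rows give the dominant term. That term is nonzero by pairwise independence. ∎

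#### The list is unavoidable

Two vertices of a simple graph are *similar* if they have the same neighbors outside the pair. Bandelt and Mulder (1986) proved that a connected distance-hereditary graph with at least four vertices has two pendant vertices, two disjoint similar pairs, or a pendant vertex and a similar pair. In such a graph, a vertex similar to a pendant vertex is itself pendant. Checking graphs with two or three vertices directly, we obtain:

**(BM)** *A connected distance-hereditary graph with at least two vertices has a pendant vertex or a similar pair that avoids any prescribed vertex.*

**Lemma 5.** *Let $\mathcal G$ be connected and non-bipartite, with no induced subgraph of type (a), (c), (d) or (e). Then $\mathcal G$ reduces to a vertex or a triangle.*

*Proof.* Reduction preserves the hypotheses. We may therefore assume that $\mathcal G$ has at least two vertices, no leaf and no twins. The looped vertices form a clique, since (a) is excluded.

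A *frame* in a hole is any path $a,b,v$. A frame in a domino is a path $a,b,v$ in which $a$ and $b$ are corners. In either case, the remaining set $S$ is connected and (H2) holds.

*Step 1: the following induced subgraphs are hinges, and so do not occur.*

- A hole or domino with a loop. Choose a frame with that loop in $S$. Then $b$ has no loop, since it has no neighbor in $S$.
- A 4-cycle with two adjacent loops. Let $v$ be one looped vertex, and let $S$ consist of the other.
- A diamond with a looped tip and a non-tip vertex $a$ without a loop. Let $S$ consist of the looped tip, and let $b$ be the other tip.
- A gem. Let $v$ be its apex, and let $b$ be an end of the path without a loop.
- A house. Let $a,b$ be the two vertices outside its triangle, where $b$ has no loop. The second item makes this choice possible.

In particular, $\mathcal G$ has no odd hole.

*Step 2: there is no even hole or domino $H$.* By Step 1, such an $H$ has no loops. Fix a frame and a connected set $C$ outside $H$. Observe that $H\cup C$ is a hinge whenever

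$$C\text{ is adjacent to }S,\quad C\text{ is not adjacent to }b,\quad S\cup C\cup\{v\}\text{ is non-bipartite}.\tag{7}$$

First suppose that an outside vertex $x$ has neighbors in both color classes of $H$. Take a shortest path in $H$ between two such neighbors of opposite colors. Since there is no odd hole, it is an edge $pq$.

If $H$ is a hole, then some vertex $b$ is not adjacent to $x$, because there is no gem. Orient the frame so that $a\notin\{p,q\}$. Then (7) holds with $C=\{x\}$.

If $H$ is a domino and $x$ is adjacent to all four corners, then the corners and $x$ form a hinge with $v=x$. Otherwise, choose a frame with $b$ not adjacent to $x$. Then (7) holds unless $a$ is the only neighbor of $x$ in its color class. In that case $x$ and the 4-cycle through $a,b$ form a house.

So every outside vertex is adjacent to at most one color class. Since $\mathcal G$ is non-bipartite and has no odd hole, it has a loop or a triangle. Choose one, $\Delta$, nearest to $H$, and a shortest path from it to a vertex $p\in H$. Let $C$ consist of the vertices of $\Delta$ and of this path that lie outside $H$. Then $C$ is connected and $C\cup\{p\}$ is non-bipartite.

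Suppose that $C$ is adjacent to only one color class. If $H$ is a hole or $p$ is a corner, choose $b$ at distance three from $p$. Otherwise $p$ is a middle vertex of a domino. If $C$ has a corner neighbor, choose $b$ at distance three from that corner. If it has none, choose any frame with $p\in S$. In every case (7) holds.

Suppose instead that $C$ is adjacent to both classes. Then $\Delta$ is a triangle at distance one from $H$. By its minimality, no vertex of $H$ has two neighbors in $\Delta$. Take a shortest path in $H$ whose ends are adjacent to different vertices of $\Delta$. Its interior has no neighbor in $\Delta$. This path and $\Delta$ form a hinge, where $b,a$ are the first two vertices of the path and $v$ is the neighbor of $b$ in $\Delta$. This completes Step 2.

*Step 3: there is an adjacent similar pair without loops.* Delete the loops. If there were any, add a vertex $\rho$ adjacent to exactly the formerly looped vertices. Its neighbors form a clique, so $\rho$ lies in no hole or domino. A house or gem containing $\rho$ would give the 4-cycle or the diamond excluded in Step 1. Hence this simple graph is distance-hereditary.

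Apply (BM), avoiding $\rho$ if it is present. A pendant vertex would be a leaf of $\mathcal G$. Two similar vertices have the same loop status, so they are twins unless they are adjacent and have no loops. Call such an exceptional pair a *couple*. Thus $\mathcal G$ has a couple $\{a,b\}$.

*Step 4: $\mathcal G$ is a triangle.* Suppose that a looped vertex, or a couple disjoint from $\{a,b\}$, is not adjacent to $a$. Together with $b$ and a shortest path $a,v,\dots$ leading to it, it forms a hinge. A disjoint couple adjacent to $a$ gives a loopless $K_4$. Hence there is no disjoint couple, and every looped vertex is adjacent to $a$.

If there is a looped vertex $o$, then every neighbor $x\ne b$ of $a$ has a loop. Otherwise $\{a,b,o,x\}$ would be a $K_4$ with one loop or an excluded diamond. So the set of looped vertices is either empty or equal to $N(a)\setminus\{b\}$.

It follows that at most one vertex has $a$ and $b$ as its only neighbors other than itself. Delete that vertex, if it exists, along with $b$ and all loops. The remaining graph is connected and distance-hereditary, and has no pendant vertex attached to $a$.

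Suppose that it has a vertex other than $a$, and apply (BM) avoiding $a$. A pendant vertex would be a leaf of $\mathcal G$. A similar pair would be twins of $\mathcal G$ or a disjoint couple. All of these are excluded. So only $a$ remains, and $\mathcal G$ is a triangle with at most one loop. ∎

#### Completion of the proof

For non-bipartite $\mathcal G$, Theorem 1 follows from Lemmas 3, 4 and 5.

Let $\mathcal G$ be bipartite. If it has no hole or domino, then it is distance-hereditary, and repeated use of (BM) reduces it to a vertex. So it contains a hole or a domino. Add a loop at a vertex $o$ as in Lemma 4(b), and call the new graph $\mathcal G^+$. For every $r\ge1$, Lemma 3 gives an open set of weights with a spurious local minimum $Y$ on $\mathcal G^+$ whose blocks are invertible.

The loss on $\mathcal G$ is unchanged when the blocks of one color class are multiplied on the right by an invertible matrix $g$ and those of the other class by $g^{-T}$. Any point near $Y$ can be transformed in this way into a nearby point with the same block $Y_o$, and hence the same loop term. Therefore $Y$ is also a local minimum on $\mathcal G$.

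If its loss on $\mathcal G$ were zero, these transformations would show that $Y_o$ is a local minimum of the loop term alone. That term would vanish by Section A.1, contradicting the choice of $Y$. So $Y$ is spurious on $\mathcal G$. ∎

This argument applies to every bipartite graph with a hole or a domino. With Theorem 2, it also proves the graph equivalence in Theorem 4(1).

### A.3 Proof of Proposition 1

Suppose that the condition holds, and let $M=XX^T$ be feasible, where $X$ has any number of columns. For a looped vertex $i$, we have $X_i=Z_iO_i$ with $O_iO_i^T=I$. For $j\in N(i)$, the constraint gives $X_jO_i^T=Z_j$. Hence $\|X_j\|_F\ge\|Z_j\|_F$, with equality only if $X_j=Z_jO_i$.

Thus $M^*$ is optimal. At any optimum, every block has the form $X_j=Z_jO_j$, where $O_j$ has orthonormal rows. Each edge forces $O_iO_j^T=I$, so $O_i=O_j$. Connectivity gives $M=M^*$.

Conversely, suppose that $v$ and its neighbors have no loops. Put $X_v=[0,\ Z_v/2]$, put $X_j=[Z_j,\ 2Z_j]$ for $j\in N(v)$, and put $X_i=[Z_i,\ 0]$ otherwise. Let $Z_N$ stack the blocks $Z_j$ with $j\in N(v)$. Add the positive semidefinite matrix $4\|Z_N\|^2I-4Z_NZ_N^T$ to the corresponding principal submatrix of $XX^T$.

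The result is feasible. Its trace is $\operatorname{tr}M^*-\frac34\|Z_v\|_F^2$ plus a quantity independent of $Z_v$. So $M^*$ is not optimal when $Z_v$ is large. ∎

### A.4 Proof of Theorem 2

We show that each move turns a spurious solution $Y$ of (5) into a spurious solution on the smaller graph.

Let $i,i'$ be twins. Lemma 1 gives $Y_i=Y_{i'}$. On the subspace defined by this equality, $f_W$ is the loss of the graph without $i'$, with weight $W_i+W_{i'}$ at $i$. Restriction to a subspace preserves second-order criticality.

Let $\ell$ be a leaf with neighbor $v$. Lemma 1 shows that $Y_v$ is invertible and $Y_\ell=Y_v^{-T}$. On the smooth manifold defined by this equality, $f_W$ is the loss of the graph without $\ell$. Since the gradient vanishes, restriction to this manifold also preserves second-order criticality.

Both moves preserve the value of the loss, and a single vertex has no spurious solution. ∎

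### A.5 Proof of Theorem 3

By Section A.4, a spurious solution on $\mathcal G$ gives one on the triangle. The three resulting weights are sums of the original weights over disjoint nonempty sets. For almost every $Z$, they do not all commute.

It thus suffices to treat the triangle with $2\times2$ blocks whose weights $W_i=Z_i^TZ_i$ do not all commute. Only vertex $1$ may have a loop. Let $X$ be a second-order critical point.

**Step 1: $X_1$ is invertible.**

If $X_1=0$, then $X_2$ and $X_3$ are invertible by Lemma 1. Equation (3) gives $Y_3=Y_2^{-T}$ and $W_2Y_2+W_3Y_3=0$. Thus $W_2Y_2Y_2^T=-W_3$, which is impossible by taking traces.

Suppose that $X_1$ has rank one. Choose an orthonormal basis $k,\nu$ with $X_1\nu=0$. By Lemma 1, the vectors $X_2\nu$ and $X_3\nu$ are nonzero. Equation (3) gives

$$R_{23}X_3\nu=R_{32}X_2\nu=0,\qquad R_{12}X_2\nu+R_{13}X_3\nu=0.$$

The direction $U=(0,\ X_2\nu\nu^T,\ -X_3\nu\nu^T)$ satisfies $\mathcal Q(U)=0$. It therefore lies in the kernel of $\mathcal Q$. Pairing it with $(\alpha\nu^T,0,0)$ gives $R_{12}X_2\nu=R_{13}X_3\nu$, so both vectors vanish.

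Write $x_{il}$ and $z_{il}$ for the rows of $X_i$ and $Z_i$. Rotate the rows within each block so that $x_{12}=0$ and so that $X_2\nu,X_3\nu$ are multiples of $e_2$. Then every observed residual involving row $22$ or $32$ vanishes. The other four rows have the form $x_\alpha=d_\alpha k$, with $d_{12}=0$ and $d_{11}\ne0$.

In particular, $z_{22}$ and $z_{32}$ are orthogonal to $z_{12}$. Rotate $Z$ on the right so that they lie on the first axis. The vanishing residuals, together with $d_{11}\ne0$, then give

$$z_\alpha=(\tau d_\alpha,\ \chi_\alpha),\qquad\alpha\in\{11,12,21,31\},$$

for a common $\tau$. Admissibility gives $\chi_{12},\chi_{21},\chi_{31}\ne0$.

Put $q_j=d_{j1}\chi_{j1}$. For one of these rows $\alpha$ in block $i$, equation (3) reads

$$(1-\tau^2)\,d_\alpha\sum_{j\in N(i)}d_{j1}^2=\chi_\alpha\sum_{j\in N(i)}q_j.$$

Row $12$ gives $\sum_{j\in N(1)}q_j=0$. Row $11$ then gives $\tau^2=1$ or $d_{21}=d_{31}=0$. In both cases, rows $21$ and $31$ give $\sum_{j\in N(i)}q_j=0$ for $i=2,3$.

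The adjacency matrix of the triangle is invertible, with or without the loop. Hence $q=0$, so $\chi_{11}=d_{21}=d_{31}=0$. Every row of $Z$ now lies on a coordinate axis. The weights therefore commute, which is a contradiction.

**Step 2: the triangle without a loop.**

By symmetry, all three blocks are invertible. Let $J$ be the rotation by $\pi/2$, and put

$$A_1=JX_2X_3^T,\qquad A_2=JX_3X_1^T,\qquad A_3=JX_1X_2^T.$$

Define $A_i^*$ from $Z$ in the same way. The identity $X_i^TJX_i=(\det X_i)J$ shows that both triples lie on the hypersurface $\operatorname{tr}(A_1A_2A_3)=0$. This hypersurface is smooth at $A$ and has dimension $11$.

The kernel of the differential of $X\mapsto A$ consists of the common infinitesimal rotations. So this map is a submersion onto the hypersurface near $A$. Thus $A$ satisfies the first- and second-order conditions for minimizing $\sum_i\|A_i-A_i^*\|_F^2$ on the hypersurface.

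With cyclic indices, put $D_i=A_{i+1}A_{i+2}$. The first-order condition is $A_i-A_i^*=\lambda D_i^T$. Suppose that $\lambda\ne0$. Multiplying all $A_i$ and $A_i^*$ by $\lambda$, we may assume $\lambda=1$.

Let $u,v$ be unit top singular vectors of $A_3$, with $A_3v=\|A_3\|u$. In the direction $(v\xi^T,\ \xi u^T,\ 0)$, the Hessian of the Lagrangian is a positive multiple of $(1-\|A_3\|)\|\xi\|^2$. Some $\xi\ne0$ makes this direction tangent, since tangency is one linear condition on $\mathbb R^2$. (This multiplicity argument is familiar from trust-region problems; see Martínez 1994.) Hence $\|A_3\|\le1$, and likewise $\|A_1\|,\|A_2\|\le1$.

Put $\Delta=\det(A_1A_2A_3)\ne0$. Since $A_1A_2A_3$ is traceless, the trace of its square is $-2\Delta$. Expanding $\operatorname{tr}(A_1^*A_2^*A_3^*)=0$ therefore gives

$$\sum_i\|D_i\|_F^2=\sum_i\operatorname{tr}(A_i^TA_i\,A_{i+1}A_{i+2}A_i)+2\Delta.\tag{8}$$

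Let $s_i\ge s_i'$ and $d_i\ge d_i'$ be the singular values of $A_i$ and $D_i$. Let $u_i,v_i$ be unit top singular vectors of $A_i$. Then

$$A_i^TA_i=s_i'^2I+(s_i^2-s_i'^2)v_iv_i^T,\qquad v_i^T=u_i^TA_i/s_i.$$

Since $A_{i+1}A_{i+2}A_i$ is traceless and $s_i\le1$, the $i$-th trace in (8) equals

$$\frac{s_i^2-s_i'^2}{s_i}\,u_i^TD_{i+2}D_{i+1}v_i\ \le\ (1-s_i'^2)\,d_{i+1}d_{i+2}.$$

We also have $\sum_id_i^2\ge\sum_id_{i+1}d_{i+2}$. Equation (8) and the arithmetic–geometric mean inequality now give

$$2\Delta\ \ge\ \sum_id_i'^2+\sum_is_i'^2d_{i+1}d_{i+2}\ \ge\ 6\Big(\prod_id_id_i's_i'\Big)^{1/3}\ \ge\ 6|\Delta|.$$

The last step uses $\prod_id_id_i'=\Delta^2$ and $\prod_is_i'\ge|\Delta|$. This contradicts $\Delta\ne0$. So $\lambda=0$ and $f(X)=0$.

**Step 3: the triangle with a loop.**

Put

$$L=\begin{bmatrix}X_1\\X_2\end{bmatrix},\quad L'=\begin{bmatrix}X_1\\X_3\end{bmatrix},\quad E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad R=\begin{bmatrix}K&R_{13}\\R_{21}&R_{23}\end{bmatrix},$$

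where $K=-R_{13}X_3X_1^{-1}$. Let $P=LL'^T$, and define $P^*$ from $Z$ in the same way. Both matrices have rank two.

Equation (3) at vertices $2$, $3$ and $1$ gives, in turn, $RL'=0$, $L^TR=0$ and $R_{11}=K+K^T$. Hence $R$ has rank at most two, and

$$P^*=P-R-ER^TE.\tag{9}$$

Because $X_1$ is invertible, every nonzero vector $\xi$ orthogonal to the range of $L$ satisfies $\|E\xi\|<\|\xi\|$. The same holds for $L'$.

Let $p,q\in\mathbb R^2$, and suppose that $L^T\xi=0$ and $L'^T\eta=0$. We claim that, if the upper left block of $\xi(L'q)^T-(Lp)\eta^T$ is symmetric, then

$$\|\xi\|^2\|L'q\|^2+\|\eta\|^2\|Lp\|^2\ \ge\ 2(p\cdot q)\,\xi^TR\eta.\tag{10}$$

To see this, perturb $L$ in the direction $\xi q^T+L\Theta$ and $L'$ in the direction $-\eta p^T-L'\Theta^T$. Let $\xi_1,\eta_1$ be the upper halves of $\xi,\eta$. The two perturbations of $X_1$ agree when

$$\Theta+\Theta^T=-X_1^{-1}(\xi_1q^T+\eta_1p^T).$$

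The hypothesis says that the right side is symmetric, so such a $\Theta$ exists. For the resulting direction $U$, the value $\mathcal Q(U)/2$ is at most the left side of (10) minus its right side. This proves the claim.

*Suppose that $R$ has rank two.* Let $R=\Xi\Sigma H^T$ be a thin singular value decomposition. The matrix $P-R$ is invertible, and its singular values are the nonzero singular values of $P$ and $R$. Since $P^*$ has nullity two, taking Schur complements in (9) gives

$$\Sigma^{-1}=(E\Xi)^T(P-R)^{-1}(EH).$$

Both outer factors have norm less than one. Therefore $\|\Sigma^{-1}\|<\|(P-R)^{-1}\|$, which means that $\sigma_2(R)>\sigma_2(P)$.

Choose $p,q$ so that $Lp$ and $L'q$ are unit singular vectors of $P$ for $\sigma_2(P)$. Then $p\cdot q=1/\sigma_2(P)$. With $\xi=\Xi w$ and $\eta=Hw$, inequality (10) fails for every nonzero $w\in\mathbb R^2$. The symmetry hypothesis is one linear condition on $w$, so some nonzero $w$ satisfies it. This is a contradiction.

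*Suppose that $R$ has rank one.* Write $R=\rho\,\xi\eta^T$ with unit vectors $\xi,\eta$. By (9),

$$P^*=[L,\ \xi,\ E\eta]\ \operatorname{diag}(1,1,-\rho,-\rho)\ [L',\ \eta,\ E\xi]^T.$$

Both outer factors have rank at least three, and $P^*$ has rank two. So both factors are singular. Hence, for some $p,q$,

$$E\eta=Lp+\theta\xi,\qquad E\xi=L'q+\theta\eta,\qquad\theta=\xi^TE\eta.$$

Substituting these relations shows that the matrix

$$\operatorname{diag}(1,1,-\rho)-\rho\begin{bmatrix}p\\\theta\end{bmatrix}\begin{bmatrix}q\\\theta\end{bmatrix}^T$$

is singular. Thus $\rho\,(p\cdot q)=1+\theta^2$.

Now $\xi(L'q)^T-(Lp)\eta^T=\xi\xi^TE-E\eta\eta^T$ has a symmetric upper left block, so (10) applies. Its left side is at most $\|E\xi\|^2+\|E\eta\|^2<2$, and its right side is $2(1+\theta^2)$. This is again a contradiction.

Therefore $R=0$ and $f(X)=0$. ∎

*The exceptional set can be nonempty.* On the loopless triangle, take $Z_i=\operatorname{diag}(1,\varepsilon)$. Choose $h_1,h_2\in\mathbb R^2$ with squared norms $2$ and inner product $1$, and put $h_3=(h_1+h_2)/3$. These three vectors are pairwise independent, and their pairwise inner products equal $1$.

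Let $X_i$ have first row $h_i$ and second row zero, so that $f(X)=6\varepsilon^4$. At a nearby point with second rows $l_i$,

$$f\ \ge\ 6\varepsilon^4+(c-4\varepsilon^2)\sum_i\|l_i\|^2,$$

where $c>0$ does not depend on $\varepsilon$. So $X$ is a spurious local minimum for all small $\varepsilon>0$.
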